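# A Simpler Proof of Consistency in Latent Supervised Learning for Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Kosorok estimate a hyperplane separating two risk groups by maximizing the Cox partial likelihood over a data-driven sieve. This note gives an elementary proof of their consistency theorem. A wrong hyperplane assigns equal hazards to many pairs of subjects whose true hazards differ, and by Pinsker's inequality it loses likelihood at every early failure. No limiting likelihood, Gateaux derivative or Donsker class is needed, nor any property of the estimated hazard ratio. The argument that the sieve approaches the true direction is also repaired. As in the original proof, the censoring weights are taken to be consistent. Convergence to a single hyperplane requires the model to be identifiable, and an example shows that this cannot be omitted.

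**Keywords:** Censoring; Change-Plane Model; Cox Model; K-means Clustering; Partial Likelihood; Sieve Maximum Likelihood Estimation; Sliced Inverse Regression.

## 1 Introduction

In latent supervised learning, a binary classifier is trained on a surrogate outcome because the class labels are never seen. Wei and Kosorok (2013b), hereafter WK, treat the case where this outcome is a censored lifetime. A subject has covariates $X\in\mathbb R^p$, a lifetime $T$ and a censoring time $C$. One records $X$, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. The hazard of $T$ given $X=x$ is

$$h(t|x)=\exp\big(\beta_0 1\{\omega_0^Tx-\gamma_0\ge0\}\big)h_0(t),\qquad \|\omega_0\|=1. \tag{1}$$

Theorem 1 of WK asserts that their sieve estimator of $(\omega_0,\gamma_0)$ is consistent.

The proof given here works with the sample likelihood alone. At each failure, a candidate hyperplane and hazard ratio forecast which subject at risk will fail. If the candidate puts a high-risk subject and a low-risk subject on the same side, it gives them equal probabilities, whatever the hazard ratio. Counting such pairs bounds the profile likelihood from above, and consistency follows.

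### 1.1 Related work

WK use the Argmax Theorem. They construct a population profile likelihood and prove continuity of the hazard ratio that maximizes it. They then locate its maximum by profiling out the baseline hazard with Gateaux derivatives, and obtain uniform convergence from Donsker preservation results. Steps 1–3 of the proof below replace all of this.

WK's proof also needs the sieve to approach $\omega_0$. They derive this from an eigenvector property which fails in general (Section 4.1). Step 4 and Appendix A supply a proof. The sieve itself originates in Wei and Kosorok (2013a), and the survival model is developed further in Wei and Kosorok (2018).

Pons (2003) treats a threshold in one covariate. Deng et al. (2022) and Takeishi (2023) obtain rates and limit distributions for change-plane estimators that do not use this sieve. Takeishi smooths the likelihood, assumes a compact parameter space, and points out that Wei and Kosorok (2018) assume identifiability implicitly.

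Several ingredients here are borrowed. The forecasting view of the partial likelihood is due to Cox (1975). The split of its logarithm into a martingale and accumulated Kullback–Leibler information underlies the theory of Wong (1986), the closest antecedent of this proof. Wang et al. (2026, Appendix F) combine a risk-set likelihood ratio martingale with a union bound to control Cox prediction error. Step 4 uses the linearity identity of Li (1991). Stating consistency as convergence to a set of equivalent parameters follows Redner (1981). What this note adds is the pairing bound, which is uniform in the hazard ratio, and the analysis of the sieve.

### 1.2 Outline

Section 2 defines the estimator, and Section 3 states and proves the theorem. Section 4 gives two examples that explain the departures from WK. Section 5 discusses the scope of the result. Appendix A proves a fact about K-means.

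## 2 Methodology

The procedure is that of WK, in notation suited to the proof.

### 2.1 The Estimator

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$. For $\theta=(\omega,\gamma)\in\mathbb S\times\mathbb R$, call $g_\theta(x)=1\{\omega^Tx\ge\gamma\}$ the label of $x$. Write $\theta_0=(\omega_0,\gamma_0)$ and $g_0=g_{\theta_0}$.

The observed failure times in a sample $(x_i,y_i,\delta_i)$, $i\le n$, are almost surely distinct. List the subjects who fail, in order of time, as $i_1,\dots,i_D$. On the risk set $R_k=\{j:y_j\ge y_{i_k}\}$ define the probability distribution

$$q_k(j)=q_k^{\theta,\beta}(j)=\frac{e^{\beta g_\theta(x_j)}}{\sum_{l\in R_k}e^{\beta g_\theta(x_l)}}.$$

The log partial likelihood and its profile are

$$L_n(\theta,\beta)=\frac1n\sum_{k=1}^D\log\{n\,q_k(i_k)\},\qquad M_n(\theta)=\sup_{\beta\in\mathbb R}L_n(\theta,\beta).$$

The sieve estimator $\hat\theta_n=(\hat\omega_n^s,\hat\gamma_n^s)$ is any maximizer of $M_n$ over $\hat\Omega_n\times\Gamma$, with $\hat\Omega_n$ constructed below. The intercept range $\Gamma$ may be $\mathbb R$ or the interval $[a,b]$ of Section 3. WK use both, and the proof covers both.

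### 2.2 The Simple Sieve

Partition $x_1,\dots,x_n$ by K-means, that is, into $K$ nonempty clusters with the smallest within-cluster sum of squares. WK recommend $K\approx n/10$. Here $K/n\to\kappa$ for any $\kappa\in(0,1)$.

For every ordered split of a cluster into two nonempty parts, normalize the difference of the two means. These unit vectors form the simple sieve $\hat\Omega_n^0$. Large clusters may be subsampled in any way, since only clusters of size two enter the proof.

### 2.3 Incorporating the survival data

Fix slices $I_h=[t_h,t_{h+1})$, where $0=t_1<\dots<t_H<t_{H+1}=\infty$ and each $P(T\in I_h)>0$. Put

$$\alpha_{ih}=P(T_i\in I_h\mid x_i,y_i,\delta_i).$$

For an observed failure this equals $1\{y_i\in I_h\}$. For a censored subject it equals $P(T\in I_h\mid T>y_i,X=x_i)$. Let $\hat\alpha_{ih}\in[0,1]$ be the same quantity computed from a fitted conditional survival function. WK fit that function by recursively imputed survival trees, or RIST (Zhu and Kosorok, 2012).

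Let $z_i=\hat\Sigma^{-1/2}(x_i-\bar x)$ be the standardized covariates. For $u\in\{0,1\}$ set

$$\hat p_{hu}=\frac1n\sum_i\hat\alpha_{ih}1\{g_\theta(x_i)=u\},\qquad \hat m_{hu}=\frac1{n\hat p_{hu}}\sum_i z_i\hat\alpha_{ih}1\{g_\theta(x_i)=u\},$$

and, omitting empty cells,

$$\hat V_n(\theta)=\sum_{h,u}\hat p_{hu}\hat m_{hu}\hat m_{hu}^T .$$

For each $\omega\in\hat\Omega_n^0$, let $\gamma(\omega)$ maximize $M_n(\omega,\cdot)$ over $\Gamma$, and let $\hat\nu$ be a leading eigenvector of $\hat V_n(\omega,\gamma(\omega))$. The update of $\omega$ is $\hat\Sigma^{-1/2}\hat\nu$, normalized. Since an eigenvector has no preferred sign, both signs are kept. The updates form the sieve $\hat\Omega_n$.

## 3 Consistency

WK make six assumptions.

- **A1** $\gamma_0$ belongs to a known bounded interval $[a,b]$.
- **A2** $\beta_0\ne0$.
- **A3** $E(X\mid\omega_0^TX)$ is linear in $\omega_0^TX$.
- **A4** $\omega_0^TX$ has a bounded positive density on $[a,b]$, and falls on each side of $[a,b]$ with positive probability.
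- **A5** $X$ is continuously distributed, that is, it has a Lebesgue density.
- **A6** $C$ and $T$ are independent given $X$, and $P(C=0)=0$. For some $\tau\in(0,\infty)$, almost surely $P(C\ge\tau|X)=P(C=\tau|X)>0$.

Their argument also relies on two conditions that are not in this list.

- **B1** Failures can be observed: $P(\delta=1)>0$.
- **B2** $\Sigma=\mathrm{Cov}(X)$ exists, and the weights are consistent: $n^{-1}\sum_i|\hat\alpha_{ih}-\alpha_{ih}|\to0$ in probability for each $h$.

Without B1 the likelihood is constant. WK use $\Sigma$ to standardize $X$, and their Appendix A takes the validity of the weights as a known property of RIST.

Finally, let

$$\Theta_0=\{\theta:\ g_\theta(X)=g_0(X)\text{ a.s., or }g_\theta(X)=1-g_0(X)\text{ a.s.}\}.$$

Every $\theta\in\Theta_0$ gives the true hazard when paired with $(\beta_0,h_0)$ or $(-\beta_0,e^{\beta_0}h_0)$. In particular $\Theta_0$ contains $\pm\theta_0$, which describe the same hyperplane. The model is *identifiable* if it contains nothing else. WK invoke identifiability in part 2b of their proof. It holds whenever the density of $X$ is positive on an open ball that meets the true hyperplane, because any other hyperplane divides that ball differently.

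**Theorem 1 (Consistency).** *Suppose the observations are iid from Model (1), and that A1–A6, B1 and B2 hold. Then $\operatorname{dist}(\hat\theta_n,\Theta_0)\to0$ in probability. In an identifiable model, $(\hat\omega_n^s,\hat\gamma_n^s)$ is therefore consistent for $(\omega_0,\gamma_0)$, up to their common sign.*

*The same conclusions hold, without A3 and B2, for any other sieve whose distance from $\omega_0$ tends to zero in probability.*

*Proof.* Limits of random quantities are in probability, and $\mathbb P_n$ is the empirical measure. Three standard facts are used.

- *Pinsker's inequality* (Tsybakov, 2009, Lemma 2.5). For probability vectors $\pi$ and $q$,
$$\mathrm{KL}(\pi,q):=\sum_j\pi(j)\log\frac{\pi(j)}{q(j)}\ge\frac12\Big(\sum_j|\pi(j)-q(j)|\Big)^2.$$
- *Azuma's inequality* (Azuma, 1967). A sum of $n$ martingale differences, each bounded by 1, exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2n)}$.
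- *Half-spaces.* The functions $g_\theta$ label $n$ given points in at most $2n^p$ ways (Cover, 1965). Consequently, for any fixed event $G$, $\mathbb P_n(G,\,g_\theta=1)\to P(G,\,g_\theta=1)$ uniformly in $\theta$ (Vapnik and Chervonenkis, 1971).

Let $t_*$ be a median of the atomless law of $Y$ given $\delta=1$. Failures are observed after $t_*$ with positive probability. Hence $t_*<\tau$, and the cumulative baseline hazard $\Lambda_0(t_*)$ is finite. By A6,

$$P(Y\ge t_*\mid X)>0\quad\text{a.s.} \tag{2}$$

Define

$$d(\theta)=P(g_\theta\ne g_0),\qquad \rho(\theta)=\sum_{u=0}^1\ \min_{v\in\{0,1\}}P(Y\ge t_*,\ g_\theta=u,\ g_0=v).$$

Let $d_n$ and $\rho_n$ be the same expressions under $\mathbb P_n$. They converge uniformly to $d$ and $\rho$. Among the subjects with $y_j\ge t_*$, one can form $n\rho_n(\theta)$ disjoint pairs whose members have equal labels under $g_\theta$ and different labels under $g_0$.

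Write $L_n^0=L_n(\theta_0,\beta_0)$. The theorem follows from four claims:

1. For a constant $c>0$, $M_n(\theta)\le L_n^0-c\rho_n(\theta)^2+o_P(1)$ uniformly in $\theta$.
2. $M_n(\theta)\ge L_n^0-3e^{|\beta_0|}\sqrt{d_n(\theta)}$ for every $\theta$.
3. Maximizers over any sieve that approaches $\omega_0$ approach $\Theta_0$.
4. The sieve $\hat\Omega_n$ approaches $\omega_0$.

**1) The upper bound.** Restricting the supremum in $M_n$ to $|\beta|\le2\log n$ lowers it by at most $1/n$. To see this, let $R_k$ contain $n_1$ subjects labeled 1 and $n_0$ labeled 0. If $i_k$ is labeled 0, then $q_k(i_k)$ is nonincreasing in $\beta$. Otherwise

$$q_k(i_k)=(n_1+n_0e^{-\beta})^{-1}\le1/n_1,$$

and $1/n_1$ is at most $1+1/n$ times the value at $\beta=2\log n$. This handles $\beta>2\log n$. Exchanging the labels handles $\beta<-2\log n$.

Put $\pi_k=q_k^{\theta_0,\beta_0}$ and

$$U_n(\theta)=\frac1n\sum_{k=1}^D\Big\{g_\theta(x_{i_k})-\sum_{j\in R_k}\pi_k(j)g_\theta(x_j)\Big\}.$$

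On $R_k$, the function $\log(q_k/\pi_k)$ equals $\beta g_\theta-\beta_0g_0$ plus a constant. Its mean under $\pi_k$ is $-\mathrm{KL}(\pi_k,q_k)$. Adding and subtracting this mean gives the identity

$$L_n(\theta,\beta)-L_n^0=\beta U_n(\theta)-\beta_0U_n(\theta_0)-\frac1n\sum_{k=1}^D\mathrm{KL}(\pi_k,q_k). \tag{3}$$

Suppose $y_{i_k}\le t_*$. Then $R_k$ contains all $n\rho_n(\theta)$ pairs. The two members of a pair have the same probability under $q_k$, while their probabilities under $\pi_k$ differ by at least $(1-e^{-|\beta_0|})/n$. Each pair therefore contributes at least this much to $\sum_j|\pi_k(j)-q_k(j)|$. By Pinsker's inequality,

$$\mathrm{KL}(\pi_k,q_k)\ge\tfrac12(1-e^{-|\beta_0|})^2\rho_n(\theta)^2\quad\text{for every }\beta. \tag{4}$$

The number of such $k$, divided by $n$, tends to $P(\delta=1)/2$. The remaining divergences in (3) are nonnegative.

It remains to bound $U_n$. Condition on all the $(x_j,C_j)$, and put $\lambda_j=e^{\beta_0g_0(x_j)}$. Consider the event that the first $k$ observed failures are those of $i_1,\dots,i_k$, at times $s_1<\dots<s_k$ with $s_l\le C_{i_l}$. By (1) and A6 its density is

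$$\Big\{\prod_{l\le k}\lambda_{i_l}h_0(s_l)\Big\}\exp\Big\{-\sum_{l<k}\lambda_{i_l}\Lambda_0(s_l)-\sum_{j\notin\{i_1,\dots,i_{k-1}\}}\lambda_j\Lambda_0(\min(C_j,s_k))\Big\}.$$

The admissible values of $i_k$ form $R_k$, and $i_k$ enters only through the factor $\lambda_{i_k}$. So, given $s_k$ and the earlier failures, $i_k$ has law $\pi_k$.

For a fixed labeling, the summands of $nU_n$, set to zero for $D<k\le n$, are thus martingale differences bounded by 1. Azuma's inequality and a union bound over the labelings give

$$P\Big(\sup_\theta|U_n(\theta)|>n^{-1/4}\Big)\le4n^pe^{-\sqrt n/2}\to0.$$

The first two terms on the right of (3) are therefore $o_P(1)$, uniformly in $\theta$ and $|\beta|\le2\log n$. Claim 1 follows with $c=(1-e^{-|\beta_0|})^2P(\delta=1)/4$, which is positive by A2 and B1.

**2) The lower bound.** Take $\beta=\beta_0$. Passing from $g_0$ to $g_\theta$ changes $m=nd_n(\theta)$ labels. The sum of the log numerators of the $q_k(i_k)$ falls by at most $|\beta_0|m$. The $k$th denominator is multiplied by at most

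$$1+e^{|\beta_0|}\min(1,m/|R_k|)\le\exp\Big(e^{|\beta_0|}\sqrt{m/|R_k|}\Big).$$

The sizes $|R_k|$ are distinct integers between 1 and $n$, so $\sum_k|R_k|^{-1/2}\le2\sqrt n$. Hence

$$L_n^0-L_n(\theta,\beta_0)\le|\beta_0|d_n(\theta)+2e^{|\beta_0|}\sqrt{d_n(\theta)}\le3e^{|\beta_0|}\sqrt{d_n(\theta)}.$$

**3) Comparing the bounds.** Allow $\gamma=\pm\infty$, where $g_\theta$ is constant. Hyperplanes have probability zero by A5. By dominated convergence, $d$ and $\rho$ are then continuous on the compact space $\mathbb S\times[-\infty,\infty]$.

Let a sieve contain directions $\omega_n\to\omega_0$, and let $\tilde\theta_n$ be a maximizer for that sieve. By A1, $M_n(\tilde\theta_n)\ge M_n(\omega_n,\gamma_0)$. Claims 1 and 2 give

$$c\rho_n(\tilde\theta_n)^2\le3e^{|\beta_0|}\sqrt{d_n(\omega_n,\gamma_0)}+o_P(1)=o_P(1).$$

Thus $\rho(\tilde\theta_n)\to0$.

By (2), $\rho(\theta)=0$ exactly when each of the sets $\{g_\theta=0\}$ and $\{g_\theta=1\}$ lies, up to a null set, within one true group. Both true groups have positive probability by A1 and A4, so this happens exactly when $\theta\in\Theta_0$. By compactness, $\rho$ is bounded away from zero outside any neighborhood of $\Theta_0$. This proves Claim 3, and with it the last statement of the theorem.

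**4) The sieve.** By Lemma 1 in Appendix A, there are $\omega_n\in\hat\Omega_n^0$ with $\omega_n\to\omega_0$. Claim 3, applied to the one-point sieve $\{\omega_n\}$, shows that $\theta_n=(\omega_n,\gamma(\omega_n))$ approaches $\Theta_0$. Hence

$$\min\{d_n(\theta_n),\,1-d_n(\theta_n)\}\to0.$$

Exchanging the two labels leaves $\hat V_n$ unchanged. We may therefore suppose that the labels agree with $g_0$ outside a vanishing fraction of the sample.

Replace $\hat\alpha_{ih}1\{g_{\theta_n}(x_i)=u\}$ by $\alpha_{ih}1\{g_0(x_i)=u\}$. This changes $\hat p_{hu}$ and $\hat p_{hu}\hat m_{hu}$ by $o_P(1)$, by B2, the Cauchy–Schwarz inequality and the bound $n^{-1}\sum_i\|z_i\|^2\le p$.

The matrix $\Sigma$ is invertible by A5. Put $Z=\Sigma^{-1/2}(X-EX)$. Under (1), $T$ and $X$ are independent given $g_0(X)$. The law of large numbers therefore yields

$$\hat p_{hu}\to P(T\in I_h,\,g_0=u)>0,\qquad \hat m_{hu}\to E(Z\mid g_0=u).$$

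Since $EZ=0$, both conditional means are nonzero multiples of $v=E(Zg_0)$. So $\hat V_n(\theta_n)$ converges to a positive multiple of $vv^T$.

Let $S=\omega_0^TX$. By A3, $E(X-EX\mid S)=\Sigma\omega_0(S-ES)/\mathrm{Var}(S)$. As $g_0=1\{S\ge\gamma_0\}$,

$$\Sigma^{-1/2}v=\Sigma^{-1}\mathrm{Cov}(X,g_0)=\frac{\mathrm{Cov}(S,g_0)}{\mathrm{Var}(S)}\,\omega_0,$$

and $\mathrm{Cov}(S,g_0)>0$. The limit of $\hat V_n(\theta_n)$ thus has rank one, and the leading eigenvector converges, up to sign, to $v/\|v\|$. One of the two updates of $\omega_n$ therefore converges to $\omega_0$. This proves Claim 4. ∎

## 4 Examples

In both examples $p=2$, $\omega_0=e_1=(1,0)^T$, $\gamma_0=0$, $\beta_0\neq0$, $h_0\equiv1$ and $C\equiv\tau$.

### 4.1 An update that misses the true direction

Section 2.3 of WK claims that, for every $\theta$, the leading eigenvector of the population matrix $V(\theta)$ is parallel to $\Sigma^{1/2}\omega_0$. If this were so, the choice of simple sieve would be irrelevant.

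Take $X$ standard Gaussian and $\theta=(e_2,0)$, where $e_2=(0,1)^T$. Since $X_2$ is independent of $(X_1,T)$,

$$V(\theta)=\operatorname{diag}(\lambda,\,2/\pi),\qquad \lambda=\frac2\pi\sum_hP(T\in I_h)\{2P(g_0=1\mid T\in I_h)-1\}^2<\frac2\pi .$$

The leading eigenvector is $e_2$, which is orthogonal to $\omega_0$. This is why Step 4 needs a starting direction near $\omega_0$.

### 4.2 A model that is not identifiable

Let $X=(\xi,\xi\zeta)^T$, with $\xi$ and $\zeta$ independent and uniform on $(-1,1)$. Then A1–A6 hold whenever $-1<a\le0\le b<1$. However, $\omega^TX=\xi(\omega_1+\omega_2\zeta)$. So $(\omega,0)\in\Theta_0$ throughout the cone $|\omega_2|<|\omega_1|$, and $M_n(\omega,0)$ is constant there.

The sieve need not resolve these ties. Take $\Gamma=[a,b]=\{0\}$ and $H=1$, so that B2 holds trivially. As in Step 4, if $\omega_n\to\omega$, the updates of $\omega_n$ converge to the unit vectors parallel to

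$$\Phi(\omega)=\Sigma^{-1}E(X1\{\omega^TX\ge0\}).$$

The map $\Phi$ is continuous, and it never vanishes because $\omega^T\Sigma\Phi(\omega)>0$. It sends $e_1$ and $e_2$ to multiples of themselves. Hence some $\omega$ has $|\Phi_2(\omega)|=|\Phi_1(\omega)|/2$.

By Lemma 1, with probability tending to one, $\hat\Omega_n$ contains a direction inside the cone and bounded away from $\pm e_1$. Either that direction is a maximizer, or every maximizer lies outside the cone. In both cases some maximizer is bounded away from $\pm\omega_0$. So identifiability does not follow from A1–A6, and $\Theta_0$ cannot in general be replaced by $\{\pm\theta_0\}$ in Theorem 1.

## 5 Discussion

The likelihood argument rests on the identity (3) and the pairing bound (4). The right side of (4) does not involve $\beta$. For this reason the maximizing hazard ratio never has to be shown to exist, stay bounded, vary continuously or converge.

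Three limits of the result concern the construction of the sieve. Consistency of the RIST weights is an input, as it is for WK, and is not proved here. The slices are fixed, as in WK's definition of $V(\theta)$, so Step 4 does not cover their practical choice $H=n/10$. Lemma 1 concerns the K-means optimum, not an arbitrary partition or a local optimum.

A small change to the procedure removes the first two limits. Maximize over $\hat\Omega_n\cup\hat\Omega_n^0$, keeping the simple directions along with their updates. Lemma 1 and the last statement of Theorem 1 then give consistency for any weights and any slices, and without A3.

## A Density of the simple sieve

Two close points far from all others must form a cluster, and such pairs occur in nearly every direction. Counting isolated configurations in this way is a standard device of geometric probability; see Penrose (2003).

**Lemma 1.** *If $X$ has a density $\phi$ and $K/n\to\kappa\in(0,1)$, then $\operatorname{dist}(\omega,\hat\Omega_n^0)\to0$ in probability for every $\omega\in\mathbb S$.*

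*Proof.* Let $\ell=n^{-1/p}$, and let $r$ be the largest distance from a sample point to the centroid of its cluster. Any two distinct clusters $J,J'$, with centroids $c_J,c_{J'}$, satisfy

$$r^2\le\max(|J|,|J'|)\,\|c_J-c_{J'}\|^2. \tag{5}$$

Indeed, let $x_i$ attain $r$, and name the clusters so that $i\notin J$. Assigning the members of $J$ to $c_{J'}$ raises the sum of squares by $|J|\|c_J-c_{J'}\|^2$. Moving the freed center to $x_i$ then lowers it by $r^2$. Optimality gives (5).

*The radius is at most of order $\ell$.* Fix a cube of probability greater than $1-\kappa/4$. With probability tending to one, at most $\kappa n/4$ clusters have a point outside it. At most $\kappa n/4$ clusters have more than $4/\kappa$ members. For large $n$, this leaves at least $\kappa n/3$ clusters of size at most $4/\kappa$ with centroids in the cube.

Cut the cube into $\lfloor(\kappa n/4)^{1/p}\rfloor^p$ equal subcubes. Two of these centroids share a subcube. By (5), there is a constant $A$ with $P(r\le A\ell)\to1$.

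*The radius is at least of order $\ell$.* At least $n-K$ points share their cluster, and so have another point within distance $2r$. For $\eta>0$, Markov's inequality gives

$$P(r\le\eta\ell)\le\frac n{n-K}\,E\min\Big\{1,\ n\int_{\|x-X\|\le2\eta\ell}\phi(x)\,dx\Big\}\ \to\ \frac{E\min\{1,\,v_p(2\eta)^p\phi(X)\}}{1-\kappa}. \tag{6}$$

Here $v_p$ is the volume of the unit ball. The limit follows from Lebesgue's differentiation theorem and dominated convergence, and it tends to zero with $\eta$.

*Isolated pairs exist.* Fix $\epsilon,\eta>0$. Take disjoint balls $B_1$ and $B_2$, centered at $\eta\omega/2$ and $0$. Make them so small that every vector in $B_1-B_2$ has length at most $\eta$ and direction within $\epsilon$ of $\omega$. Let $Q$ be a cube containing all points within distance $2A$ of either ball.

Tile $\mathbb R^p$ by translates of $Q$, each carrying its copies of the two balls, and scale the tiling by $\ell$. Let $N$ count the tiles that contain exactly two sample points, one in each ball. For the tile containing $x$, let $P_0(x)$ be its probability and $P_1(x),P_2(x)$ those of its balls. Each tile has volume $|Q|/n$, so

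$$\frac{EN}n=\frac1{|Q|}\int n(n-1)P_1(x)P_2(x)\{1-P_0(x)\}^{n-2}\,dx .$$

At Lebesgue points of $\phi$, the integrand tends to $|B_1||B_2|\phi(x)^2e^{-|Q|\phi(x)}$. By Fatou's lemma, $\liminf EN/n>0$.

Changing one sample point changes $N$ by at most 2. For such a function of $n$ independent variables, $P(N\le EN-s)\le e^{-s^2/(2n)}$ (McDiarmid, 1989). Taking $s=EN$ shows that $P(N\ge1)\to1$.

*An isolated pair is a cluster.* Suppose $N\ge1$ and $\eta\ell<r\le A\ell$, and take the two points of a counted tile. All other points are more than $2A\ell\ge2r$ away, so neither of the two shares a cluster with a third point. They cannot both be singletons, since (5) would then give $r\le\eta\ell$.

They therefore form a cluster of size two, which contributes a direction within $\epsilon$ of $\omega$. Hence $\limsup_nP\{\operatorname{dist}(\omega,\hat\Omega_n^0)>\epsilon\}$ is at most the limit in (6). Letting $\eta\to0$ completes the proof. ∎
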